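\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\B}{\mathcal B}
\newcommand{\HH}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\CC}{\mathcal C}
\newcommand{\RR}{\mathcal R}
\newcommand{\M}{\mathcal M}
\newcommand{\m}{\mathsf m}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\title{Load-Uniform Policy Improvement Bounds for Queueing Networks with a Single Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai and Gluzman justified proximal policy optimization for queueing networks by bounding the change in average cost by a surrogate objective plus a penalty. We prove such a bound whose trust region and relative penalty do not degenerate in heavy traffic. In a multiclass network with a single bottleneck and arbitrary routing, a smooth update of size $\epsilon\le\epsilon_0$ changes the average cost by the surrogate, up to $C\epsilon^2$ times the current cost. The constants $\epsilon_0$ and $C$ stay fixed as the load tends to one, and the order of the error is optimal. The bound holds on a class of policies that is closed under small smooth updates and, in every such network, contains the proportionally randomized policy.

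The new bound certifies that a fixed update removes a fixed fraction of the cost at all high loads. We prove that in the same trust region only a vanishing fraction can be certified by the Dai--Gluzman bound, for any Lyapunov function, or by any penalty built on statewise divergences or on the total variation between stationary distributions. We also show that their theorem holds under $\V$-ergodicity alone, answering a question they raised.
\end{abstract}

\noindent\textbf{Keywords:} multiclass queueing network, policy improvement, heavy traffic, state space collapse

\section{Introduction}

Scheduling matters most when a queueing network is close to capacity, and this is also where good policies are hardest to compute. Dai and Gluzman \cite{DG} showed that proximal policy optimization (PPO) \cite{PPO} learns such policies, with the same clipping schedule in light and heavy traffic. Their theoretical support is the following extension of \cite{KL,TRPO}.

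Let $\pi_\eta$ be the current policy and $\pi_\theta$ its update, with irreducible aperiodic transition matrices $P_\eta,P_\theta$. Suppose that $P_\eta$ is $\V$-uniformly ergodic and the cost satisfies $|g|<\V$. Let $\mu_\eta$, $Z_\eta$ and $h_\eta$ be its stationary distribution, fundamental matrix and relative value function. Write $\|f\|_{\infty,\V}=\sup|f|/\V$, and $\|\cdot\|_\V$ for the induced operator norm. Theorem 1 of \cite{DG} states that if $D=\|(P_\theta-P_\eta)Z_\eta\|_\V<1$, then
\begin{equation}\label{eq:DG}
\mu_\theta g-\mu_\eta g\le N_1+N_2,\quad
N_1=\mu_\eta\big((P_\theta-P_\eta)h_\eta\big),\quad
N_2=\frac{D^2}{1-D}\|g-\mu_\eta g\|_{\infty,\V}\,\mu_\eta\V .
\end{equation}
PPO minimizes a clipped estimate of the surrogate $N_1$, and \eqref{eq:DG} certifies an improvement of $-(N_1+N_2)$.

Later penalties use the average divergence between the policies and a condition number of the chain; see \cite{ZR,DG2} for finite state spaces and \cite[Section 4.2]{Gl} for countable ones. Wang, Zhang and Ying \cite{WZY} recently proved a quadratic bound for networks in which the policy is learned on a finite set and equals back-pressure elsewhere. Their constant depends on the load and on the size of that set. Convergence of natural policy gradient at a fixed load is proved in \cite{GMS,MGMS}. For discounted problems, regularity in the state has been exploited through Wasserstein and related metrics \cite{PRB,GM}. We know of no improvement bound for network scheduling that is uniform in the load.

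The obstacle is state space collapse \cite{Br98}. At load $1-\delta$, the queue lengths are of order $1/\delta$ and lie near a ray that depends on the policy. To remove a fixed fraction of the cost, an update must turn the ray. The two stationary distributions then become mutually singular as $\delta\downarrow0$, however small the update. Arguments that need these distributions to be close must fail. We show that the surrogate stays accurate nevertheless.

Our results are as follows.
\begin{enumerate}
\item Theorem~\ref{thm:main} replaces the condition $D<1$ by a load-independent trust region, and $N_2$ by $C\epsilon^2\mu_\eta g$ with a load-independent $C$. Its hypotheses are checked once, at critical load.
\item Theorem~\ref{thm:PR} verifies these hypotheses for the proportionally randomized policy, the expert policy of \cite{DG}, in every network with a single bottleneck. It also shows that the new penalty has the optimal order and certifies a fixed relative improvement.
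\item Theorem~\ref{thm:no} shows that $N_2$, and two general families of penalties, certify only a vanishing relative improvement. Thus Theorem~\ref{thm:main} cannot be obtained by sharpening their constants.
\item Proposition~\ref{prop:erg} removes $\V$-uniform ergodicity from \eqref{eq:DG} in the full generality of \cite{DG}.
\end{enumerate}
The first three results use the structure of the network. They do not cover several simultaneous bottlenecks.

The proof adapts several known tools: quadratic identities and drift arguments for the workload \cite{KK,ES}, regenerative likelihood ratios \cite{Gly}, and perturbed test functions \cite{Ku}. We use the last as control variates, in the spirit of \cite{HG}. The dependence of the ray on scheduling weights was identified for a single station in \cite{VAN}. The new task is to control two derivatives with respect to the policy, uniformly in the load.

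\section{Multiclass queueing networks in heavy traffic}

\subsection{The control problem}

There are $L$ single-server stations and $J$ classes, and station $\ell$ serves the classes in $\B(\ell)$. Class $j$ service times are exponential with mean $m_j$. After service a job joins class $k$ with probability $R_{jk}$ or leaves with probability $R_{j0}$. The matrix $I-R$ is invertible. Fix $\lambda\ge0$ such that the solution of $q=\lambda+R^Tq$ is positive, and put $\rho_j=q_jm_j$. We assume
\begin{equation}\label{eq:bottle}
\sum_{j\in\B(1)}\rho_j=1,\qquad \sum_{j\in\B(\ell)}\rho_j<1\quad(\ell\ne1).
\end{equation}
The Poisson arrival rates are $(1-\delta)\lambda$. Every subcritical network with a unique most loaded station has this form. Choose the time unit so that $\sum_j(\lambda_j+1/m_j)\le1/2$.

A policy gives the probability $\pi(j|x)$ that class $j$ is served in state $x\in\mathbb Z_+^J$. Policies are non-idling: $\pi(j|x)=0$ if $x_j=0$, and the probabilities sum to one at each nonempty station. Let $e_j$ be the unit vectors and $e_0=0$. The uniformized chain $x^{(k)}$ moves from $x$ to $x+e_j$ with probability $(1-\delta)\lambda_j$, and to $x-e_j+e_k$ with probability $\pi(j|x)R_{jk}/m_j$, $0\le k\le J$. Otherwise it stays put, so $P(x,x)\ge1/2$. The cost is $g(x)=\sum_jg_jx_j$ with all $g_j>0$, and $|x|$ denotes the $\ell_1$ norm.

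Define
\[
\sigma=\min\{k\ge1:x^{(k)}=0\},\qquad Gf(x)=\E_x\sum_{k=0}^{\sigma-1}f(x^{(k)}).
\]
A policy is \emph{stable} if $G1$ is finite. Its stationary distribution is then given by $\mu f=Gf(0)/G1(0)$. We take $h_\eta=G_\eta(g-\mu_\eta g)$ and write $\bar A=(P_\theta-P_\eta)h_\eta$, so that $N_1=\mu_\eta\bar A$ as in \eqref{eq:DG}.

\subsection{The workload}

Set $w_0=\kappa_0=0$ and solve
\[
w_j=m_j\I\{j\in\B(1)\}+\sum_{k=0}^JR_{jk}w_k,\qquad
\kappa_j=\sum_{k=0}^JR_{jk}\big((w_k-w_j)^2+\kappa_k\big).
\]
Then $W(x)=w^Tx$ is the workload of the bottleneck, and $\lambda^Tw=1$. Let $\iota(x)$ be the indicator that station 1 is empty, and put $\varsigma=\frac12\sum_j\lambda_j(w_j^2+\kappa_j)>0$. Direct computation gives, for every policy,
\begin{equation}\label{eq:W}
(P-I)W=\iota-\delta,\qquad (P-I)(W^2+\kappa^Tx)=2W\iota-2\delta W+2(1-\delta)\varsigma .
\end{equation}

\section{Policy improvement in heavy traffic}\label{sec:results}

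\subsection{Drift conditions at critical load}

The drift condition in \cite{DG} pulls the chain to a finite set, so its constants must degenerate as $\delta\downarrow0$. Ours pull the chain to a ray and can hold at $\delta=0$.

Choose a nonempty set $\HH\subset\B(1)$ of \emph{long} buffers and write $x=(y,n)$, where $y$ lists the long buffers. For $y\neq0$ put $z=w^Ty$ and $p=y/z$; products such as $w^Ty$ use the matching coordinates. Choose an inner product $\langle\cdot,\cdot\rangle$ on the tangent space of $\Sigma=\{p\in(0,\infty)^\HH:w^Tp=1\}$. Choose also a closed ball $\U\subset\Sigma$, a concentric ball $\U_0$ of smaller radius, and $z_0>0$. Define the cones
\[
\K=\{x:z\ge z_0,\ p\in\U\},\qquad \K_0=\{x:z\ge z_0,\ p\in\U_0\}.
\]
We write $\partial_p^i$ for any derivative of order $i$ along $\Sigma$. A policy is \emph{regular} if these choices can be made so that the following hold at $\delta=0$, for some $a>0$, $b\in(0,1)$ and $d<\infty$.

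\begin{itemize}
\item[(R1)] On $\K$, $\pi(j|x)=\phi(j|p,n)$, where $\phi$ is smooth in $p\in\U$ and $|\partial_p^i\phi|\le C_i\phi$ for every $i$.
\end{itemize}
Let $Q_v(p)(n,n')$ be the resulting probability that $y$ moves by $v$ while $n$ moves to $n'$. The \emph{frozen chain} of the short buffers has transition matrix $\bar P_p=\sum_vQ_v(p)$.
\begin{itemize}
\item[(R2)] There is $V_0(n)\ge1+|n|$ with $\bar P_pV_0\le bV_0+d\,\I_{\{0\}}$ for all $p\in\U$.
\end{itemize}
Let $\nu_p$ be its stationary distribution, and let $\beta(p)=\sum_vv\,\nu_p(Q_v(p)1)$ be the averaged drift of the long buffers. Averaging the first identity in \eqref{eq:W} gives $w^T\beta=-\delta$, so $\beta$ is tangent to $\Sigma$ at $\delta=0$.
\begin{itemize}
\item[(R3)] The field $\beta$ points strictly inward on $\partial\U$, and $\langle\zeta,D\beta(p)\zeta\rangle\le-a\|\zeta\|^2$ for $p\in\U$ and tangent vectors $\zeta$.
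\item[(R4)] There is $V$ with $PV\le bV+d$, such that $V\ge V_0(n)e^{a|n|}$ on $\K_0$ and $V\ge V_0(n)e^{a|x|}$ off $\K_0$.
\end{itemize}
No smoothness is required in $n$ or outside $\K$.

\subsection{A load-uniform improvement guarantee}

Write an update as $\pi_\theta(j|x)=r(j|x)\pi_\eta(j|x)$. Let $\Pi$ be the set of policies with $\sup|r-1|\le\epsilon_0$, the region that PPO clipping aims to enforce. An update is \emph{smooth} if on $\K$ we have $r(j|x)=1+s(j|p,n)$, where each $p$-derivative of $s$ is bounded. Its \emph{size} is
\begin{equation}\label{eq:size}
\epsilon=\max\Big\{\sup_{j,x}|r(j|x)-1|,\ \max_{0\le i\le8}\ \sup_{j,\,p\in\U,\,n}|\partial_p^is(j|p,n)|\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:bottle} and let $\pi_\eta$ be regular. There are $\epsilon_0,\delta_0>0$ and $C<\infty$ such that the following hold for all $\delta\in(0,\delta_0]$.
\begin{itemize}
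\item[(a)] Every $\pi_\theta\in\Pi$, smooth or not, is stable, and $C^{-1}\le\delta\,\mu_\theta g\le C$.
\item[(b)] Every smooth update $\pi_\theta$ of size $\epsilon\le\epsilon_0$ is regular, and
\begin{equation}\label{eq:main}
\big|\mu_\theta g-\mu_\eta g-N_1\big|\le C\epsilon^2\,\mu_\eta g .
\end{equation}
\end{itemize}
\end{theorem}

Since $\pi_\theta$ is regular, the theorem applies again at the next iteration. A starting point is always available. Let $X_j$ be the number of jobs at the station that serves class $j$. The \emph{proportionally randomized} (PR) policy is $\pi(j|x)=x_j/X_j$, with $0/0=0$.

\begin{theorem}\label{thm:PR}
Assume \eqref{eq:bottle} and let $\pi_\eta$ be the PR policy.
\begin{itemize}
\item[(a)] The policy $\pi_\eta$ is regular.
\item[(b)] Suppose $g_j/w_j$ is not constant on $\B(1)$. There is $c>0$ such that, for every small $\epsilon>0$, some smooth update of size $\epsilon$, independent of $\delta$, satisfies
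\[
\lim_{\delta\downarrow0}\frac{N_1}{\mu_\eta g}\le-c\epsilon,\qquad
\lim_{\delta\downarrow0}\frac{\mu_\theta g-\mu_\eta g-N_1}{\mu_\eta g}\ge c\epsilon^2 .
\]
\end{itemize}
\end{theorem}

By the second limit, the order in \eqref{eq:main} is optimal in both $\epsilon$ and $\delta$. By the first, for fixed small $\epsilon$ and all small $\delta$, \eqref{eq:main} certifies that $\mu_\theta g\le(1-c\epsilon/2)\mu_\eta g$.

\subsection{Comparison with existing guarantees}

\begin{theorem}\label{thm:no}
In the setting of Theorem~\ref{thm:main}, let $N=N(\pi_\theta,\delta)\in[0,\infty]$ be a penalty of one of the following kinds.
\begin{itemize}
\item[(a)] The bound $\mu_\theta g-\mu_\eta g\le N_1+N$ holds on $\Pi$, and $N$ does not increase when $\pi_\theta$ is reset to $\pi_\eta$ on a set of states.
\item[(b)] $N\ge\sum_x|\bar A(x)|\,|\mu_\theta(x)-\mu_\eta(x)|$.
\end{itemize}
Then
\[
\liminf_{\delta\downarrow0}\ \inf_{\pi_\theta}\ \frac{N_1+N}{\mu_\eta g}\ge0,
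\]
where the infimum is over $\Pi$ in case (a), and over smooth updates of size at most $\epsilon_0$ in case (b).
\end{theorem}

Resetting a state replaces a row of $(P_\theta-P_\eta)Z_\eta$ by zero. Hence (a) covers $N_2$, taken to be infinite when $D\ge1$, even if $\V$ is optimized for each load and each update. It also covers every valid penalty that is a nondecreasing function of statewise total variation or Kullback--Leibler divergences, whether maximized or averaged with fixed weights. In particular, by Theorem~\ref{thm:PR}(b), inequality \eqref{eq:main} is false if $\epsilon$ is replaced by $\sup|r-1|$.

Case (b) covers bounds that apply a weighted H\"older inequality to $(\mu_\theta-\mu_\eta)\bar A$. This is the route taken in \cite{ZR,DG2,Gl,WZY}.

\subsection{Removing $\V$-uniform ergodicity}

The conclusion of \cite{DG} asks whether $\V$-ergodicity suffices for \eqref{eq:DG}. A regenerative version of their series argument shows that it does. Consider their general model: a countable state space, irreducible transition matrices, and finitely many successors of each state. Define $G_\eta$ with any fixed state in the role of $0$.

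\begin{proposition}\label{prop:erg}
Let $P_\eta$ be positive recurrent, $\V\ge\max(1,|g|)$ and $\mu_\eta\V<\infty$. Put $Uf=(P_\theta-P_\eta)G_\eta(f-\mu_\eta f)$. If $D:=\|U\|_\V<1$, then $P_\theta$ is positive recurrent and $|\mu_\theta g-\mu_\eta g-N_1|\le N_2$.
\end{proposition}

Under the hypotheses of \cite{DG} we have $U=(P_\theta-P_\eta)Z_\eta$, because the two solutions of the Poisson equation differ by a constant. So the proposition contains their theorem. The results of this section are proved in Appendices~\ref{app:A} and~\ref{app:C}.

\section{Sensitivity of the average cost}\label{sec:lemmas}

Fix a regular $\pi_\eta$. From now on, $c$ and $C$ are positive constants that may change from line to line and do not depend on $\delta$, the state, or the update. Subscripts mark any further dependence.

Let $P^\circ$ be $P_\eta$ at $\delta=0$. Since diagonal entries are at least $1/2$, every $\pi_\theta\in\Pi$ satisfies, entrywise,
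\[
|P_\theta-P_\eta|\le\sup|r-1|\,P_\eta,\qquad P_\theta\le(1+\epsilon_0)(1+\delta)P^\circ .
\]
The same holds for the frozen chains of smooth updates. Take $\epsilon_0,\delta_0\le1/2$ small and enlarge $b<1$ and $d$. Then, for all $\delta\in[0,\delta_0]$, (R4) holds throughout $\Pi$ and (R2) holds for its smooth members. Define
\[
\omega_i=V(1+W)^i,\qquad \Omega=\omega_{-1}+\omega_{-3}/\delta,\qquad \Lambda=zV_0\I_\K+\omega_{-1}.
\]
The lower bounds in (R4) give $(1+W)^m\iota\le C_m\omega_{-4}$ for each $m$, and $1+|x|\le C\Lambda$. Also $P\omega_i\le C_i\omega_i$.

\subsection{Regenerative cycles}

\begin{lemma}\label{lem:cycle}
The following hold for every policy in $\Pi$ and $\delta\in(0,\delta_0]$.
\begin{itemize}
\item[(a)] $G\omega_i\le C_i\omega_i+C_iG[(1+W)^i]<\infty$ for every integer $i$.
\item[(b)] $G\omega_{-3}\le C(1+\omega_{-3})$, \ $G1\le C(1+W+\omega_{-3})/\delta$, and
\[
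G\big[(1+W)^{-1}\I\{W\le1/\delta\}\big]\le C(1+\omega_{-3})/\delta .
\]
\item[(c)] $\E_0\sigma^2\le C\delta^{-3}$, and $\E_0\sigma^i\le C_{i,\delta}$ for every $i$.
\item[(d)] $\mu\iota=\delta$, \ $G1(0)\ge1/\delta$, and $\delta\,\mu W=(1-\delta)\varsigma+\mu(W\iota)$. Moreover $\mu V\le C$, \ $\mu\omega_{-3}\le C\delta$ and $\mu\omega_{-1}\le C\delta^{1/3}$.
\end{itemize}
\end{lemma}

Given a smooth update of size $\epsilon>0$, let $\pi_t$ be the policy with ratio $1+t(r-1)/\epsilon$, for $0\le t\le\epsilon_0$. Then $P_t=P_\eta+t\dot P$ with $|\dot P|\le P_\eta$, and $P_\epsilon=P_\theta$. Although a cycle has mean length of order $1/\delta$, each derivative in $t$ costs only a factor $\delta^{-1/2}$ for functions that decay along the ray.

\begin{lemma}\label{lem:sens}
Let $f_t(x)$ be $C^2$ in $t$, with $|\partial_t^if_t|\le\Omega$ for $i=0,1,2$. Then $t\mapsto\mu_tf_t$ has a Lipschitz derivative, and
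\[
|\partial_t^i(\mu_tf_t)|\le C\delta^{-i/2},\qquad i=0,1,2,
\]
almost everywhere when $i=2$. Moreover, $\partial_t(\mu_tg)|_{t=0}=N_1/\epsilon$.
\end{lemma}

\subsection{An approximate solution of the Poisson equation}

The cost does not decay along the ray. The next lemma adds a control variate that reduces it to an affine function of the workload plus a decaying residual. Below, $p_t^*\in\U$ is the unique zero of $\beta(p)+\delta p$ under $\pi_t$; its existence is part of the proof.

\begin{lemma}\label{lem:corr}
Let $f=zf_1(p,n)+f_0(p,n)$ on $\K$, where $f_0$, $f_1$ and each of their $p$-derivatives are $O(V_0)$, and let $f=O(\omega_{-1})$ off $\K$. There are functions $\chi_t,\Delta_t$ and numbers $\alpha_0(t)$ and $\alpha_1(t)=\nu_{p_t^*}f_1(p_t^*,\cdot)$, all smooth in $t$, such that
\begin{equation}\label{eq:corr}
f+(P_t-I)\chi_t=\alpha_1(t)W+\alpha_0(t)+\Delta_t .
\end{equation}
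For $i=0,1,2$, with $C$ depending on the assumed bounds on $f$,
\begin{gather*}
|\partial_t^i\alpha_0|+|\partial_t^i\alpha_1|\le C,\qquad |\partial_t^i\Delta_t|\le C\omega_{-1},\qquad |\chi_t|\le C\omega_2,\\
\sum_{x'}P_t(x,x')|\chi_t(x')-\chi_t(x)|\le C\Lambda(x).
\end{gather*}
If, for some $t$ and $\gamma>0$, both $f_0$ and $f_1$ vanish for $\|p-p_t^*\|<\gamma$, then so does $\chi_t$, and $\alpha_0(t)=\alpha_1(t)=0$.
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:B}.

\section{Conclusion}

With a single bottleneck, the PPO surrogate predicts the effect of a smooth update with relative error $O(\epsilon^2)$, however close the load is to one. A bound on the probability ratio alone keeps the network stable and the cost of order $1/\delta$. Accuracy of the surrogate also requires the update to vary smoothly with the proportions of the long queues. This supports using those proportions as inputs to a policy network.

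Our constants are not explicit, and we have not tried to minimize the number of derivatives in \eqref{eq:size}. Networks with several bottlenecks, including the balanced examples in \cite{DG}, remain open. There a bottleneck can be idle while its workload is large, so the term $W\iota$ in \eqref{eq:W} need not be small.

\appendix
\section{Proofs of the results in Section~\ref{sec:results}}\label{app:A}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Since $cW\le g\le CW+CV$, part (a) follows from Lemma~\ref{lem:cycle}(b,d).

For (b), apply Lemma~\ref{lem:corr} to $g$, with $f_1=g^Tp$ and $f_0=g^Tn$. Then $\alpha_1(t)=g^Tp_t^*$. As $\mu_t|\chi_t|<\infty$, integrating \eqref{eq:corr} and using Lemma~\ref{lem:cycle}(d) gives
\begin{equation}\label{eq:rep}
\mu_tg=\frac{(1-\delta)\varsigma}{\delta}\,\alpha_1(t)+\alpha_0(t)+\mu_t\hat\Delta_t,\qquad
\hat\Delta_t=\Delta_t+\alpha_1(t)\frac{W\iota}{\delta}.
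\end{equation}
Here $|\partial_t^i\hat\Delta_t|\le C\Omega$ for $i\le2$. By Lemma~\ref{lem:sens}, the derivative of $t\mapsto\mu_tg$ is $(C/\delta)$-Lipschitz and equals $N_1/\epsilon$ at $0$. Hence $|\mu_\theta g-\mu_\eta g-N_1|\le C\epsilon^2/\delta$, which is \eqref{eq:main} by (a).

The policy $\pi_\theta$ satisfies (R1) with $(1+s)\phi$ in place of $\phi$. Conditions (R2) and (R4) were checked in Section~\ref{sec:lemmas}, and (R3) is checked in Step 1 of the proof of Lemma~\ref{lem:corr}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:no}}]
\emph{Step 1: the advantage.} Take $f=g$ and $t=0$ in Lemma~\ref{lem:corr}, and put $\hat h=\chi_0+\alpha_1(0)(W^2+\kappa^Tx)/(2\delta)$. By \eqref{eq:W}, \eqref{eq:corr} and \eqref{eq:rep},
\[
g-\mu_\eta g=(I-P_\eta)\hat h+\hat\Delta_0-\mu_\eta\hat\Delta_0 .
\]
Since $G_\eta|\hat h|<\infty$, it follows that $h_\eta=\hat h-\hat h(0)+G_\eta(\hat\Delta_0-\mu_\eta\hat\Delta_0)$. By Lemma~\ref{lem:cycle}, the last term is at most $C(1+W+\omega_{-1})/\delta$ in absolute value. By \eqref{eq:W}, $P_\theta-P_\eta$ annihilates $W^2+\kappa^Tx$. Therefore
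\begin{equation}\label{eq:adv}
|\bar A|\le C\Lambda/\delta\qquad\text{for all }\pi_\theta\in\Pi .
\end{equation}
Also $\mu_\theta|h_\eta|<\infty$, so the Poisson equation gives $\mu_\theta g-\mu_\eta g=\mu_\theta\bar A$.

\emph{Step 2: concentration.} Let $\CC_t(\gamma)=\{x\in\K:\|p-p_t^*\|\le\gamma\}$. Suppose $\tilde\pi\in\Pi$ agrees with $\pi_t$ outside $\CC_t(\gamma)$. We claim that
\begin{equation}\label{eq:conc}
\tilde\mu\big(\Lambda\,\I_{\CC_t(3\gamma)^c}\big)\le C_\gamma\delta^{1/3},\qquad
\Big|\tilde\mu g-\frac{\varsigma\,g^Tp_t^*}{\delta}\Big|\le\frac{C\gamma}\delta+C_\gamma .
\end{equation}
Take a smooth $\psi\ge0$ that vanishes for $\|p-p_t^*\|\le2\gamma$ and equals $1$ for $\|p-p_t^*\|\ge3\gamma$. Apply Lemma~\ref{lem:corr} to $f=z\psi(p)V_0\I_\K$. The function $\chi_t$ vanishes for $\|p-p_t^*\|<2\gamma$. So $(\tilde P-P_t)\chi_t$ vanishes unless $z\le C_\gamma$, and there it is bounded by $C_\gamma\omega_{-1}$. Hence $f+(\tilde P-I)\chi_t\le C_\gamma\omega_{-1}$. Integrating and using Lemma~\ref{lem:cycle}(d) gives the first claim.

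On $\CC_t(3\gamma)$ we have $|g-(g^Tp_t^*)W|\le C\gamma W+CV$, and elsewhere this difference is at most $C\Lambda$. Since $\tilde\mu W=\varsigma/\delta+O(1)$, the second claim follows.

\emph{Step 3: case (a).} Let $\tilde\pi$ equal $\pi_\theta$ on $\CC_0(\gamma)$ and $\pi_\eta$ elsewhere. By \eqref{eq:adv}, and \eqref{eq:conc} for $\pi_\eta$ with $\gamma/3$, the surrogates of $\pi_\theta$ and $\tilde\pi$ differ by at most $C_\gamma\delta^{-2/3}$. The two assumptions on $N$ and then \eqref{eq:conc} give
\begin{equation}\label{eq:nogo}
N_1+N\ge\tilde\mu g-\mu_\eta g-C_\gamma\delta^{-2/3}\ge-C\gamma/\delta-C_\gamma\delta^{-2/3}.
\end{equation}

\emph{Step 4: case (b).} Now $N_1+N$ is at least both $\mu_\theta g-\mu_\eta g$ and $-\sum_x|\bar A(x)|\min\{\mu_\theta(x),\mu_\eta(x)\}$. If $\|p_\epsilon^*-p_0^*\|\le6\gamma$, use the former with \eqref{eq:conc}. Otherwise $\CC_0(3\gamma)$ and $\CC_\epsilon(3\gamma)$ are disjoint, and we use the latter with \eqref{eq:adv} and \eqref{eq:conc}. Either way we obtain the final lower bound in \eqref{eq:nogo}.

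In both cases divide by $\mu_\eta g\ge c/\delta$, let $\delta\downarrow0$, and then let $\gamma\downarrow0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:erg}}]
Irreducibility and $\mu_\eta\V<\infty$ make $G_\eta\V$ finite, so $U$ is a well-defined matrix, with $U1=0$. The signed measure $\nu=\sum_{k\ge0}\mu_\eta U^k$ satisfies $|\nu|\V<\infty$, $\nu1=1$ and $\nu(I-U)=\mu_\eta$.

Take $f=(I-P_\eta)\I_{\{x\}}$. Then $\mu_\eta f=0$, and $G_\eta f$ equals $\I_{\{x\}}$ up to a constant. Hence $(I-U)f=(I-P_\theta)\I_{\{x\}}$, and applying $\nu$ gives $\nu P_\theta=\nu$. Thus $|\nu|P_\theta\ge|\nu|$, with equality because the masses agree. So $P_\theta$ is positive recurrent, and uniqueness of its invariant measure gives $\nu=\mu_\theta$. Finally,
\[
\mu_\theta g-\mu_\eta g-N_1=\sum_{k\ge2}\mu_\eta U^k(g-\mu_\eta g),
\]
whose absolute value is at most $N_2$.
\end{proof}

\section{Proofs of the lemmas in Section~\ref{sec:lemmas}}\label{app:B}

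We use the comparison theorem \cite[Theorem 14.2.2]{MT}: if $u,f,f'\ge0$ and $Pu\le u-f+f'$, then $Gf\le u+Gf'$.

We also use the following consequence of (R4). Let $\Gamma_k>0$ be adapted, with $\Gamma_0$ constant and $\Gamma_{k+1}\le b^{-1/2}\Gamma_k$. Then
\begin{equation}\label{eq:slow}
\E_x\sum_{k<\sigma}V(x^{(k)})\Gamma_k\le CV(x)\Gamma_0+C\,\E_x\sum_{k<\sigma}\Gamma_k .
\end{equation}
Indeed, $a_k=\E_x[V(x^{(k)})\Gamma_k;\,k<\sigma]$ satisfies $a_{k+1}\le b^{1/2}a_k+C\,\E_x[\Gamma_k;\,k<\sigma]$, and we sum this recursion.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cycle}}]
The inequality in (a) is \eqref{eq:slow} with $\Gamma_k=(A+W(x^{(k)}))^i$ and $A$ large. Finiteness is shown with (c).

(b) For $A\ge1$ let $u_A=1/A-1/(A+W)$, which lies in $[0,1/A]$. If $W$ changes by $\xi$, then $u_A$ changes by
\[
\frac{\xi}{(A+W)^2}-\frac{\xi^2}{(A+W)^2(A+W+\xi)} .
\]
The increment $\xi$ is bounded, its mean is $\iota-\delta$, and arrivals alone give $\E\xi^2\ge c$. Hence
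\begin{equation}\label{eq:concave}
(P-I)u_A\le\iota/A^2-c(A+W)^{-3}.
\end{equation}
For a large constant $A'$, (R4) shows that $\tilde\omega=V(A'+W)^{-4}$ satisfies $(P-I)\tilde\omega\le-c\omega_{-4}+C(1+W)^{-4}$. Recall that $\iota\le C\omega_{-4}$. For large $C'$ we get
\[
(P-I)(u_1+C'\tilde\omega)\le-c(1+W)^{-3}-\omega_{-4}+C(1+W)^{-4}\le-\tfrac c2(1+W)^{-3}+C\,\I_{\mathcal F},
\]
where $\mathcal F=\{x:\frac c2(1+W)+V\le C\}$ is a fixed finite set.

In every nonzero state, with probability at least $c$, some job advances one step along a shortest route to the exit. So from every state of $\mathcal F$ we have $\sigma\le C$ with probability at least $c$, and $G\I_{\mathcal F}\le C$. The comparison theorem and the inequality in (a) now give the bound on $G\omega_{-3}$, and hence on $G\iota$.

Next, \eqref{eq:W} gives $\delta G1\le W+G\iota$. By \eqref{eq:concave}, $G[A^2(A+W)^{-3}]\le C(A+G\iota)$. Sum this over the powers of two $1\le A\le2/\delta$. The sum of the functions $A^2(A+W)^{-3}$ is at least $c(1+W)^{-1}$ on $\{W\le1/\delta\}$, which gives the last bound.

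(c) For $i\ge1$ we have $(P-I)W^{i+1}\le-\delta W^i+C_i(1+W)^{i-1}+C_i\omega_{-3}$. Thus
\[
\delta\,G[W^i]\le W^{i+1}+C_iG[(1+W)^{i-1}]+C_i(1+\omega_{-3}).
\]
So $GW(0)\le C\delta^{-2}$, and by induction $G[(1+W)^i+\omega_{-3}]\le C_{i,\delta}[(1+W)^{i+1}+\omega_{-3}]$. Part (c) follows from (b) and $\E_0\sigma^i\le i!\,G^i1(0)$.

(d) By (a), we may integrate both identities in \eqref{eq:W} against $\mu$. Also $1/G1(0)=\mu(0)\le\mu\iota=\delta$. The bounds on $\mu V$ and $\mu\omega_{-3}$ then follow from (a) and (b). Finally, $\omega_{-1}\le\delta^{1/3}V+\delta^{-2/3}\omega_{-3}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sens}}]
Run the chain $P_t$ from $0$ and put
\[
S_k=\sum_{i=1}^k\frac{\dot P(x^{(i-1)},x^{(i)})}{P_t(x^{(i-1)},x^{(i)})},\qquad H_k=1+k+\max_{i\le k}S_i^2,\qquad H_{-1}=0 .
\]
The score $S_k$ is a martingale with increments bounded by $2$. So $0\le H_{k+1}-H_k\le C\sqrt{H_k}$ for $k\ge0$. The Burkholder--Davis--Gundy inequality and Lemma~\ref{lem:cycle} give
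\[
\E H_\sigma\le C\,\E\sigma\le C/\delta,\qquad \E H_\sigma^2\le C\,\E\sigma^2\le C\delta^{-3}.
\]
Write $\M(f)=\E\sum_{k<\sigma}f(x^{(k)})H_k$. Then $\M(1)\le C\delta^{-3}$. Applying \eqref{eq:slow} with $\Gamma_k=(A+W(x^{(k)}))^i(A+H_k)$ and $A$ large gives
\begin{equation}\label{eq:MV}
\M(\omega_i)\le C+C\M\big((1+W)^i\big)<\infty,\qquad i=-1,-3 .
\end{equation}

Suppose $f\ge0$ and $Gf\le K(1+\omega_{-3})$. Summation by parts, the Markov property and the Cauchy--Schwarz inequality give
\begin{align*}
\M(f)&=\E\sum_{k<\sigma}(H_k-H_{k-1})\,Gf(x^{(k)})\\
&\le CK\Big(\E H_\sigma+\E\sum_{k<\sigma}\omega_{-3}(x^{(k)})\sqrt{H_k}\Big)
\le CK\big(\delta^{-1}+\M(\omega_{-3})^{1/2}\big).
\end{align*}
Taking $f=\omega_{-3}$ shows that $\M(\omega_{-3})\le C/\delta$. Taking $f=(1+W)^{-1}\I\{W\le1/\delta\}$ and $K=C/\delta$ then shows that $\M((1+W)^{-1})\le C\delta^{-2}+\delta\M(1)\le C\delta^{-2}$. By \eqref{eq:MV}, $\M(\Omega)\le C\delta^{-2}$. Lemma~\ref{lem:cycle} gives $G\Omega(0)\le C/\delta$. With Cauchy--Schwarz for $i=1$, we obtain
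\begin{equation}\label{eq:OH}
\E\sum_{k<\sigma}\Omega(x^{(k)})H_k^{i/2}\le C\delta^{-1-i/2},\qquad i=0,1,2 .
\end{equation}

Now $G_tf_t(0)$ is the sum of $\mathbf p_t\,f_t(x^{(k)})$ over all finite paths from $0$ that do not return to $0$. Here $k$ is the length of the path and $\mathbf p_t$ its probability. We have
\[
\partial_t\mathbf p_t=\mathbf p_tS_k,\qquad \partial_t^2\mathbf p_t=\mathbf p_t\Big(S_k^2-\sum_{i=1}^k(S_i-S_{i-1})^2\Big).
\]
By \eqref{eq:OH}, the series differentiated termwise $i$ times has absolute sum at most $C\delta^{-1-i/2}$, for every $t$. By Fubini's theorem, $G_tf_t(0)$ has a Lipschitz derivative, and its $i$th derivative obeys this bound. The same applies to $G_t1(0)=G_t(\iota/\delta)(0)$, which is at least $1/\delta$. The quotient rule proves the first assertion.

For the second, let $f=g-\mu_\eta g$, so that $\mu_tg-\mu_\eta g=G_tf(0)/G_t1(0)$. Since $|x^{(k)}|\le k$, Lemma~\ref{lem:cycle}(c) justifies the same termwise differentiation at fixed $\delta$. Using $h_\eta(0)=0$,
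\[
\partial_tG_tf(0)\big|_{t=0}=\E\sum_{k<\sigma}f(x^{(k)})S_k=\E\sum_{i=1}^{\sigma}(S_i-S_{i-1})h_\eta(x^{(i)})=G_\eta(\dot Ph_\eta)(0).
\]
Since $G_\eta f(0)=0$, the derivative of $\mu_tg$ at $0$ is $\mu_\eta(\dot Ph_\eta)=N_1/\epsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:corr}}]
Measure functions of $n$ in the norm $\sup|\cdot|/V_0$, and operators in the induced norm. All objects built below are smooth in $(p,t)$. We say that one has \emph{class $m$} if its derivatives in $(p,t)$ up to order $m$ are bounded uniformly in $\delta$ and in the update. A function $z^ku(p,n)$ has \emph{degree $k$}, and its class is that of $u$.

\emph{Step 1: the frozen chain and the ray.} By (R1) and \eqref{eq:size}, the derivatives of $Q_v$ up to order $8$ are bounded entrywise by $C\bar P_p$. So $Q_v$ has class $8$.

Let $T$ be $\bar P_p$ with the row $n=0$ set to zero. By (R2), $T$ has norm at most $b$. The analogue of $G$ for the frozen chain is
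\[
\bar Gu=u+\bar P_p(I-T)^{-1}(u\,\I\{n\ne0\}).
\]
We have $\nu_pu=\bar Gu(0)/\bar G1(0)$, and $(I-\bar P_p)\bar Gu=u$ when $\nu_pu=0$. Thus $\bar G$, $\nu_p$ and $\beta$ have class $8$. The same argument bounds their derivatives in $\delta$.

Since $w^T\beta=-\delta$, the field $F(p)=\beta(p)+\delta p$ is tangent to $\Sigma$. It is within $C(\delta+t)$ of the field in (R3) in the $C^1$ norm. For small $\epsilon_0,\delta_0$ it therefore satisfies (R3) with $a/2$ in place of $a$. Its flow $\tau\mapsto p(\tau)$ preserves $\U$ and contracts distances at rate $a/2$. So $F$ has a unique zero $p_t^*$. This zero is interior, and it has class $8$ by the implicit function theorem.

\emph{Step 2: a transport equation.} Let $\bar u(p)$ be scalar, of class $m\le8$, with $\bar u(p_t^*)=0$ for every $t$. For $k\in\{0,1\}$ set
\[
\varphi(p)=\int_0^\infty e^{-(k+1)\delta\tau}\,\bar u(p(\tau))\,d\tau,\qquad p(0)=p .
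\]
We claim that $\varphi$ has class $m-1$. The difference $\xi=p(\tau)-p_t^*$ solves $\xi'=\tilde F(\xi,t)$ with $\tilde F(0,t)=0$. Hence $\partial_t^i\tilde F(\xi,t)=O(\|\xi\|)$ for $i\le7$. Each derivative of $\xi$ in $(p,t)$ of order between $1$ and $7$ solves a linear equation with the contracting matrix $DF(p(\tau))$. Every forcing term is bounded by a constant times a nonempty product of factors, each of which is $\xi$ or a derivative of $\xi$ of lower order. By induction, $\xi$ and all these derivatives are $O(e^{-a\tau/4})$. Since $\bar u(p_t^*+\xi)$ also vanishes at $\xi=0$ for every $t$, its derivatives up to order $m-1$ decay at the same rate. This proves the claim.

Since $\beta\cdot\nabla_yz=-\delta$ and $(\beta\cdot\nabla_y)p=F/z$,
\begin{equation}\label{eq:transport}
\beta\cdot\nabla_y(z^{k+1}\varphi)=z^k\big(F\cdot\nabla\varphi-(k+1)\delta\varphi\big)=-z^k\bar u .
\end{equation}

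\emph{Step 3: two rounds of correction.} Let $\mathcal L_i=\frac1{i!}\sum_vQ_v(p)(v\cdot\nabla_y)^i$. This operator lowers both degree and class by $i$. Given $u=z^k\hat u(p,n)$ of class $m$, put $\alpha=\nu_{p_t^*}\hat u(p_t^*,\cdot)$. Apply Step 2 to $\bar u(p)=\nu_p\hat u(p,\cdot)-\alpha$ and set $\Phi=z^{k+1}\varphi$. By \eqref{eq:transport}, $u-\alpha z^k+\mathcal L_1\Phi$ has $\nu_p$-mean zero. Let $\Theta$ be its image under $\bar G$. Then
\begin{equation}\label{eq:elim}
u+\mathcal L_1\Phi+(\bar P_p-I)\Theta=\alpha z^k .
\end{equation}
Here $\Phi$ has degree $k+1$ and class $m-1$, and does not depend on $n$. The function $\Theta$ has degree $k$ and class $m-2$.

Apply this first to $u=zf_1$. We obtain $\alpha_1$, and functions $\Phi_2,\Theta_1$ of classes $7,6$. Apply it next to
\[
u=f_0-\alpha_1w^Tn+\mathcal L_2\Phi_2+\mathcal L_1\Theta_1,
\]
which has degree $0$ and class $5$. We obtain $\alpha_0$, and functions $\Phi_1,\Theta_0$ of classes $4,3$. Set
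\[
\chi_t=(\Phi_2+\Theta_1+\Phi_1+\Theta_0)\,\I_\K
\]
and define $\Delta_t$ by \eqref{eq:corr}. Then $|\partial_t^i\chi_t|\le Cz^2V_0$ for $i\le2$, and the bounds on $\alpha_0,\alpha_1$ hold. The flow preserves balls around $p_t^*$, and all the other operations are local in $p$. This gives the last assertion of the lemma.

\emph{Step 4: the residual.} Fix $z_1$ so large that, when $z\ge z_1$, no single jump connects $\K_0$ with the complement of $\K$. There are three cases.

If $x\in\K_0$ and $z\ge z_1$, expand $\Phi_2,\Theta_1,\Phi_1,\Theta_0$ in $y$ to orders $2,1,1,0$ respectively. By the two instances of \eqref{eq:elim}, $\Delta_t$ is exactly the sum of the Taylor remainders. These involve $y$-derivatives of orders $3,2,2,1$, all of degree $-1$. The classes $7,6,4,3$ leave room for two further $t$-derivatives. Hence $|\partial_t^i\Delta_t|\le CV_0/z\le C\omega_{-1}$, because $1+W\le Cz(1+|n|)$. The increments of $\Phi_2$ are $O(z)$ and the other three functions are $O(zV_0)$. This gives the bound on the increments of $\chi_t$.

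If $x\in\K\setminus\K_0$, then $P_t|\partial_t^i\chi_t|\le Cz^2\bar P_pV_0\le Cz^2V_0\le C\omega_{-1}$ by (R2) and (R4).

For any other $x$, each state within one jump of $x$ either lies outside $\K_0$ or has $z\le C$. At such states $|\partial_t^i\chi_t|\le C\omega_{-1}$, so again $P_t|\partial_t^i\chi_t|\le C\omega_{-1}$.

In the last two cases we also have $|f|+W+1\le C\omega_{-1}$. Since $|\dot P|\le2P_t$ and $P_t(x,x)\ge1/2$, the required bounds follow term by term.
\end{proof}

\section{Regularity of the proportionally randomized policy}\label{app:C}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:PR}(a)}]
Let $\delta=0$, $\HH=\B(1)$, $z_0=\min_{j\in\HH}w_j$ and $p^*=\rho_\HH/w^T\rho_\HH$. The ball $\U$ will be a small ball centered at $p^*$. For $j\in\HH$ we have $\phi(j|p,n)=p_j/|p|$, and the other probabilities depend only on $n$. So (R1) holds.

Use the convention $q_0R_{0k}=\lambda_k$. For $\xi\in\mathbb R^J$ and $\xi_0=0$, the traffic equations give
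\begin{equation}\label{eq:form}
\xi^T(I-R^T)\,\mathrm{diag}(q)\,\xi=\tfrac12\sum_{j,k=0}^Jq_jR_{jk}(\xi_j-\xi_k)^2\ge c\sum_j\xi_j^2 .
\end{equation}
The inequality holds because every class has a route to the exit.

We use the product-form measure of processor-sharing networks \cite{BCMP},
\[
\m(x)=\prod_\ell\Big(\sum_{j\in\B(\ell)}x_j\Big)!\ \prod_j\frac{\rho_j^{x_j}}{x_j!},\qquad e^{-C|x|}\le\m(x)\le1 .
\]
It satisfies
\begin{equation}\label{eq:balance}
\m(x+e_j)\,\pi(j|x+e_j)=\rho_j\,\m(x).
\end{equation}
Thus moves of type $j\to k$ carry flow $\m(x)q_jR_{jk}$ from $x+e_j$ to $x+e_k$. By the traffic equations, $\m$ is invariant.

\emph{Step 1: return to the ray.} Let $Y_j(x)=x_j-\rho_jX_j$. On the orthant, the linear map $Y$ vanishes exactly on the ray through $(p^*,0)$. Let $\RR=\{x:|Y(x)|\le\gamma|x|\}$, which contains $0$, and let $\tau=\min\{k\ge1:x^{(k)}\in\RR\}$. We claim that
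\begin{equation}\label{eq:return}
\Prob_x(\tau>k)\le C_\gamma e^{C|x|-c_\gamma k}.
\end{equation}

Let $f$ have finite support and vanish on $\RR$. Write $\nabla_jf(x)=f(x+e_j)-f(x)$, and let $\|\cdot\|_2$ be the norm of $L^2(\m)$. Invariance and \eqref{eq:form} give
\[
\m\big(f\,(I-P)f\big)=\tfrac12\sum_{j,k=0}^Jq_jR_{jk}\|\nabla_jf-\nabla_kf\|_2^2\ge c\|\nabla f\|_2^2 .
\]
By \eqref{eq:balance}, $\m\big((\pi(j|\cdot)-\rho_j)u\big)=\rho_j\,\m(\nabla_ju)$ for finitely supported $u$. Take $u=f^2Y_j/(1+|x|)$ and sum over $j$. Off $\RR$,
\[
\sum_j(\pi(j|x)-\rho_j)Y_j=\sum_{j:X_j>0}Y_j^2/X_j\ge c\gamma^2(1+|x|).
\]
Therefore
\[
c\gamma^2\|f\|_2^2\le C\|f\|_2\|\nabla f\|_2+C\|\nabla f\|_2^2+C\,\m\big(f^2/(1+|x|)\big).
\]
Since $f(0)=0$, the last integral is at most $\|f\|_2^2/A+C_A\|\nabla f\|_2^2$ for every $A>0$. Taking $A$ large gives $\|f\|_2^2\le C_\gamma\|\nabla f\|_2^2$.

The matrix $2P-I$ is stochastic and preserves $\m$, so it is a contraction of $L^2(\m)$. Hence $\|Pf\|_2^2\le\m(fPf)\le(1-c_\gamma)\|f\|_2^2$. The transition operator killed on $\RR$ therefore has norm less than one. Apply its $k$th power to the indicator of $\{x':|x'|\le|x|+k\}$ and use the bounds on $\m$. This gives \eqref{eq:return} for $x\notin\RR$, and conditioning on the first step gives it for all $x$.

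\emph{Step 2: condition (R2).} The frozen chain at $p^*$ is the PR network on stations $2,\dots,L$, with arrival rates $\lambda_k+\sum_{j\in\HH}q_jR_{jk}$ and the same $\rho_k$. All its loads are below one, so its map $Y$ is injective. Step 1 applies to it, with $\RR=\{0\}$ for small $\gamma$.

For small $a'>0$, put $V_1(n)=\E_ne^{a'\tau}$ for $n\ne0$, and $V_1(0)=1$. Then $e^{a'|n|}\le V_1\le Ce^{C|n|}$, and $\bar P_{p^*}V_1=e^{-a'}V_1$ off $0$. Since $\bar P_p\le(1+C|p-p^*|)\bar P_{p^*}$, the drift inequality in (R2) holds for $V_1$ on a neighborhood of $p^*$. By Jensen's inequality it holds on the same neighborhood for every $V_1^{1/K}$ with $K\ge1$, with constants depending on $K$.

\emph{Step 3: condition (R3).} Use the inner product
\[
\langle\zeta,\zeta'\rangle=\sum_{j\in\HH}\zeta_j\zeta'_j/\rho_j-(1^T\zeta)(1^T\zeta').
\]
(A tailored inner product serves a similar purpose in \cite{WMSY}.) By Cauchy--Schwarz this form is nonnegative, and it degenerates only on multiples of $\rho_\HH$. So it is positive definite on $\{w^T\zeta=0\}$.

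Let $\xi_j(p)=\nu_p\phi(j|p,\cdot)/\rho_j-1$. The short buffers have zero drift under $\nu_p$, so
\begin{equation}\label{eq:beta}
(\beta(p),0)=-(I-R^T)\,\mathrm{diag}(q)\,\xi(p).
\end{equation}
If $\xi_\HH=0$, the short-buffer coordinates of \eqref{eq:beta} force $\xi=0$. Hence $\beta(p)=0$ exactly when $\xi_\HH(p)=0$, and in particular $\beta(p^*)=0$.

Let $\xi'$ be the derivative of $\xi$ at $p^*$ in a tangent direction $\zeta\ne0$. For $j\in\HH$ we have $\xi'_j=(\zeta_j/\rho_j-1^T\zeta)/|p^*|$, so $\xi'\neq0$. By \eqref{eq:beta} and \eqref{eq:form},
\[
\langle\zeta,D\beta(p^*)\zeta\rangle=-|p^*|\,\xi'^T(I-R^T)\,\mathrm{diag}(q)\,\xi'<0 .
\]
Thus (R3) holds on a small ball $\U$ centered at $p^*$. Let $\U_0$ have half its radius.

\emph{Step 4: condition (R4).} Consider the entropy $\mathcal E(x)=\sum_jx_j\log\big(x_j/(\rho_jX_j)\big)$, which Bramson \cite{Br96} used for the fluid model. It is continuous, nonnegative and homogeneous of degree one, and it vanishes exactly on the ray. The standard bounds on multinomial coefficients give $(1+|x|)^{-J}e^{-\mathcal E}\le\m\le e^{-\mathcal E}$.

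By compactness, $\mathcal E\ge c|x|$ off $\K_0$. On $\RR$ we have $W\ge c|x|$ for small $\gamma$, and $\mathcal E(x)/|x|\to0$ uniformly as $\gamma\downarrow0$. Invariance gives $P^k(x,x')\le\m(x')/\m(x)$. So we can fix $\gamma$ small enough that, for $x\in\RR$ and all $k$,
\[
\Prob_x\big(x^{(k)}\notin\K_0,\ W(x^{(k)})\ge W(x)/2\big)\le\frac1{\m(x)}\sum_{|x'|\ge c|x|}e^{-c|x'|}\le Ce^{-c|x|}.
\]
At $\delta=0$ the workload is a submartingale with bounded increments. Azuma's inequality gives $\Prob_x(W(x^{(k)})<W(x)/2)\le e^{-c|x|^2/k}$. Use these two bounds for $k\le A|x|$ and \eqref{eq:return} for $k>A|x|$, with $A$ large. We obtain
\[
\Prob_x(x^{(k)}\notin\K_0,\ k<\tau)\le Ce^{-c(|x|+k)},\qquad x\in\RR .
\]
Since $|x^{(k)}|\le|x|+k$, for small $a>0$ the function
\[
\Psi(x)=\E_x\sum_{k<\tau}e^{a(k+|x^{(k)}|)}\,\I\{x^{(k)}\notin\K_0\}
\]
is bounded on $\RR$. It is finite everywhere by \eqref{eq:return}. Also $\Psi\ge e^{a|x|}$ off $\K_0$, and conditioning on the first step gives $P\Psi\le e^{-a}\Psi+\sup_\RR\Psi$.

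Choose $K\ge2$ with $V_1^{2/K}\le Ce^{a|n|}$, and let $V_0$ be a large multiple of $V_1^{1/K}$. On $\K_0$, Step 2 gives $PV_1^{2/K}\le b'V_1^{2/K}+C$ for some $b'<1$. Off $\K_0$, $PV_1^{2/K}\le Ce^{a|x|}\le C\Psi$. So for large $C'$, a large multiple of $V_1^{2/K}+C'\Psi$ satisfies (R4), with exponent $\min(a'/K,a/2)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:PR}(b)}]
Let $i$ maximize $g_j/w_j$ on $\HH=\B(1)$, and put $\hat p=y/|y|$. For a constant $M$, take the ratios
\[
r(j|x)=1+t\big(\I\{j=i\}-\hat p_i\big)\big(1+M(\hat p_i-\rho_i)\big),\qquad j\in\HH,\ y\ne0,
\]
and $r=1$ otherwise. For small $t$ this is a smooth update whose size is a fixed multiple of $t$. Let $\alpha(t)=g^Tp_t^*$, evaluated at $\delta=0$. The point $p_t^*$ is smooth in $(t,\delta)$, so \eqref{eq:rep} and Lemma~\ref{lem:sens} give
\[
\frac{\mu_\theta g}{\mu_\eta g}\to\frac{\alpha(t)}{\alpha(0)},\qquad
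\frac{N_1}{\mu_\eta g}\to\frac{t\,\alpha'(0)}{\alpha(0)}\qquad(\delta\downarrow0).
\]
It remains to choose $M$ so that $\alpha'(0)<0<\alpha''(0)$.

Identity \eqref{eq:beta} also holds for the updated policy. So its ray is determined by $r(j|x)\hat p_j=\rho_j$ for $j\in\HH$. Differentiating at $t=0$ gives $\hat p_j'(0)=-\rho_j(\I\{j=i\}-\rho_i)$. Since $\alpha=g^T\hat p/w^T\hat p$,
\[
\alpha'(0)=-\frac{\rho_i\,(g_i-\alpha(0)w_i)}{w^T\rho_\HH}<0 .
\]
The ray for parameters $(t,M)$ is the ray for $(\tilde t,0)$, where
\[
\tilde t=t\big(1+M(\hat p_i(t)-\rho_i)\big)=t-M\rho_i(1-\rho_i)t^2+O(t^3).
\]
Hence $M$ adds $-2M\rho_i(1-\rho_i)\alpha'(0)$ to $\alpha''(0)$. As $0<\rho_i<1$, this makes $\alpha''(0)$ positive for large $M$.
\end{proof}

\end{document}
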